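# Exact Separation Exponents for Multiscale Ball Tests under Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Ball Conditional Mean Independence (MBCMI) test of Rudkin and Rudkin (2026) searches 71 radii, weights each ball by its count $N_i$, and discards radii at which too few balls are well filled. We determine how much retuning can gain. The data are iid, the outcome is bounded, and the predictors follow a Gaussian law or a finite Gaussian mixture in fixed dimension $d$. We allow any $n^{o(1)}$ bounded radii that pass the coverage rule, well-conditioned linear rescalings, studentisation, and weights $N_i^\beta$ with $0<\beta\le1$. Over $s$-Hölder conditional means, the best $L^2$ separation rate is $n^{-\theta+o(1)}$, where

$$\theta=\min\left\{\frac{s(3d+2)}{2d(2s+d+1)},\ \frac{2s}{4s+d},\ \frac1{2+2\beta}\right\}.$$

For $s<d/4$ the matching test uses leave-one-out local means. The middle term is the minimax exponent. With the support weights of MBCMI, it is attainable only at $s=d/4$. For smoother alternatives the rate stops at $n^{-1/4}$, because every such test misses a single island containing about $\sqrt n$ observations.

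## 1 Introduction

Write $m(x)=\mathbb E[Y\mid X=x]$ and $\mu=\mathbb E[Y]$. A test of conditional mean independence examines

$$H_0:\quad m(X)=\mu\quad\text{almost surely}.$$

A natural measure of departure from $H_0$ is the explained variance $\operatorname{Var}\{m(X)\}$. We ask how small this variance can be while a ball test still detects every departure of a given smoothness.

Rudkin and Rudkin (2026) place a ball at each observation, square the difference between its outcome mean and the global mean, and add the squares. Two safeguards limit the influence of sparse balls. Support weighting multiplies each square by the number of points in the ball. The coverage rule keeps a radius only if 20% of the balls contain at least ten points. Their theory gives consistency and Pitman power for departures visible on a fixed grid, and it leaves growing grids and minimax rates open. Their simulations compare grids, normalisations, metrics and weights.

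It is natural to expect that a finer studentised grid would make the test rate-optimal. For Gaussian predictors we show that, with $n^{o(1)}$ bounded radii, this fails at every smoothness except $s=d/4$. Each safeguard creates its own barrier. Support weighting hides a smooth island in the predictor tail. The coverage rule hides a checkerboard whose cells are smaller than the typical spacing between observations. A matching upper bound shows that these two examples, together with the usual minimax bound, determine the exponent exactly. Below $s=d/4$ that upper bound removes each centre from its own ball.

The minimax exponent $2s/(4s+d)$ goes back to Ingster (1987). Guerre and Lavergne (2002) treat regression, and Arias-Castro et al. (2018) treat two samples in every dimension and at every smoothness. Horowitz and Spokoiny (2001) show that maximising studentised kernel statistics is rate-optimal for sufficiently smooth alternatives on bounded designs. Shrinking bandwidths also make kernel two-sample tests optimal (Li and Yuan, 2024; Schrab et al., 2023; Hagrass and Sriperumbudur, 2026). These last results measure separation by the Lebesgue $L^2$ distance between densities. For a binary outcome and predictor density $f$, this amounts to $\int(m-\mu)^2f^2$, which discounts the tails relative to the explained variance.

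The closest negative results concern a single tuning value. Balasubramanian et al. (2021) and Hagrass et al. (2024) prove that fixed-kernel tests are suboptimal. Cannings et al. (2020) and Zhao and Lai (2019) show that predictor tails penalise a single neighbour count in classification and regression, and our island example follows the same intuition. The lower bounds here hold after a search over a growing, design-dependent collection of scales.

**Table 1. Position among earlier results**

| Work | Tuning | Conclusion |
|---|---|---|
| Rudkin and Rudkin (2026) | 71 fixed quantiles | Power against grid-visible departures |
| Balasubramanian et al. (2021); Hagrass et al. (2024) | One fixed kernel | Suboptimal separation |
| Horowitz and Spokoiny (2001); Schrab et al. (2023) | Growing bandwidth grid | Optimal on bounded designs, or in density distance |
| This paper | $n^{o(1)}$ bounded, coverage-screened scales | Exact exponent for Gaussian predictors |

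Section 2 defines the class of tests. Section 3 states the results and their scope. Sections 4 and 5 interpret them. All proofs are in the appendix.

## 2 Multiscale Ball Tests

### 2.1 Population Target

**Assumption 1.** The pairs $(X_i,Y_i)$, $i\le n$, are iid and $|Y|\le1$. The law $P$ of $X$ is a fixed finite mixture of nondegenerate Gaussian laws on $\mathbb R^d$, $d\ge1$, with density $f$.

This covers four of the six predictor laws simulated by Rudkin and Rudkin (2026): the independent, correlated, mixture and contaminated Gaussian laws.

Fix $s,L>0$ and let $s_0=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of functions on $\mathbb R^d$ whose derivatives of order at most $s_0$ are bounded by $L$, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant $L$. Let $\mathcal P_0$ be the null laws satisfying Assumption 1. Let $\mathcal P_s(\rho)$ be the laws satisfying Assumption 1 with $m\in\mathcal H^s$ and $\|m-\mu\|_{L^2(P)}\ge\rho$.

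Fix $\alpha\in(0,1)$. A sequence of tests *attains* $\theta>0$ if its size over $\mathcal P_0$ is at most $\alpha+o(1)$ and its power tends to one uniformly over $\mathcal P_s(n^{-\theta})$. The *separation exponent* of a class of tests is the supremum of the values attained by its members.

### 2.2 Sample Statistic

Fix $\beta\in(0,1]$, $N_{\min}\ge3$, $\gamma\in(0,1)$, $\kappa\ge1$ and $\bar e>0$. A *scale* is a pair $(A,e)$, where the matrix $A$ has singular values in $[1/\kappa,\kappa]$ and $0<e\le\bar e$. Put

$$B_i=\{j:\|A(X_j-X_i)\|\le e\},\qquad N_i=|B_i|,\qquad w_i=N_i^\beta\,\mathbf 1\{N_i\ge N_{\min}\}.$$

The *leave-one-out* version removes $i$ from $B_i$ before counting. With $\bar Y_i$ the outcome mean over $B_i$, the statistic is

$$T=\sum_iw_i(\bar Y_i-\bar Y)^2=Y'MY.$$

Here

$$M=\Pi G\Pi,\qquad \Pi=I-\mathbf 1\mathbf 1'/n,\qquad G=\sum_iv(N_i)\mathbf 1_{B_i}\mathbf 1_{B_i}',\qquad v(k)=k^{\beta-2}\mathbf 1\{k\ge N_{\min}\}.$$

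A scale is *admissible* if at least $\gamma n$ centres have $N_i\ge N_{\min}$. Support weighting is $\beta=1$, and square-root weighting is $\beta=1/2$.

### 2.3 Choice of Radius and Calibration

Let $\hat u_j=Y_j-\bar Y$. A Rademacher draw replaces $Y_j$ by $\bar Y+\xi_j\hat u_j$, with independent fair signs $\xi_j$. Given the data, the resampled statistic has mean and variance

$$\hat a=\sum_jM_{jj}\hat u_j^2,\qquad \hat b^2=2\sum_{j\ne l}M_{jl}^2\hat u_j^2\hat u_l^2 .$$

**Definition 1.** A *ball test* has three steps.

1. It selects at most $K=n^{o(1)}$ admissible scales as measurable functions of $X_1,\dots,X_n$. Either version of $B_i$ may be used.
2. It forms scores $(T_k-a_k)/b_k$. The pair $(a_k,b_k)$ is a function of the predictors, or is $(\hat a_k,\hat b_k)$, or consists of $\hat a_k$ and a function of the predictors. Denominators chosen from the predictors are positive.
3. It compares the largest score with a deterministic critical value, or ranks it among the largest scores from $B=n^{o(1)}$ Rademacher draws. The draws use the same $(a_k,b_k)$.

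The test may act arbitrarily on predictor samples of vanishing probability.

MBCMI is a ball test with $\beta=1$, $K\le71$ and $(a_k,b_k)=(0,1)$. For suitable $\kappa$ and $\bar e$, the definition covers sample z-scoring, MAD scaling and whitening. It also covers pairwise-distance quantiles up to any fixed level below one.

### 2.4 Comparator

The benchmark is the best test of any form. The following result is standard in substance. Appendix E adapts the usual proof to Assumption 1.

**Proposition 1 (Unrestricted exponent).** *Under Assumption 1, the class of all tests has separation exponent $2s/(4s+d)$.*

## 3 Inference and Theory

Define

$$\theta_{\rm cov}(s)=\frac{s(3d+2)}{2d(2s+d+1)},\qquad \theta_\beta(s)=\min\left\{\theta_{\rm cov}(s),\ \frac{2s}{4s+d},\ \frac1{2+2\beta}\right\}.$$

Cross-multiplication shows that $\theta_{\rm cov}(s)<2s/(4s+d)$ exactly when $s<d/4$. Likewise, $1/(2+2\beta)<2s/(4s+d)$ exactly when $s>d/(4\beta)$.

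### 3.1 Lower Bound

For a given test, let $\alpha_n$ be its rejection probability when $Y$ is a fair sign independent of $X$.

**Theorem 1 (Limit of tuning).** *Suppose Assumption 1 holds and $\theta>\theta_\beta(s)$. Every ball test satisfies*

$$\inf_{\mathcal P_s(n^{-\theta})}\Pr(\text{reject})\le\alpha_n+o(1).$$

Two examples give the new terms. Both use outcomes in $\{-1,1\}$, so the diagonal part of $Y'MY$ carries no information about $m$.

**Proposition 2 (An undetected island).** *Under Assumption 1, choose $x_n$ with $f(x_n)=n^{-1/(1+\beta)}$. Let $\psi_0$ be a nonzero smooth function from $\mathbb R^d$ to $[0,1]$ supported in the unit ball, and fix $\delta>0$. Let $Y\in\{-1,1\}$ have conditional mean*

$$m(x)=n^{-\delta}\psi_0(x-x_n).$$

*Then $\|m-\mu\|_{L^2(P)}=n^{-1/(2+2\beta)-\delta+o(1)}$, and every ball test rejects with probability $\alpha_n+o(1)$.*

For $\beta=1$ the island has fixed width and contains $n^{1/2+o(1)}$ observations. Its mean differs from $\mu$ by $n^{1/4-\delta+o(1)}$ standard errors. Nevertheless, at every admissible scale its contribution is much smaller than the null fluctuation produced by the dense part of the sample.

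For the second example, fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with integral zero. Place $\lfloor1/h\rfloor^d$ disjoint grid cubes $I$ of side $h$, with lower corners $x_I$, in $[0,1]^d$. For a small constant $c_0>0$ and signs $\omega_I$, set

$$\psi_I(x)=c_0h^s\,\frac{\psi\{(x-x_I)/h\}}{f(x)},\qquad m_\omega=\sum_I\omega_I\psi_I. \tag{1}$$

This is Ingster's family, divided by $f$ so that $\int\psi_I\,dP=0$. Every $m_\omega$ lies in $\mathcal H^s$, has mean zero, and has $L^2(P)$ norm of order $h^s$.

**Proposition 3 (An undetected checkerboard).** *Suppose Assumption 1 holds, $s<d/4$, and $h=n^{-\lambda}$ with $\lambda>\theta_{\rm cov}(s)/s$. Let $Y\in\{-1,1\}$ have conditional mean $m_\omega$. The power of every ball test, averaged over $\omega$, is $\alpha_n+o(1)$.*

Coverage forces the radius to be at least $n^{-1/d-o(1)}$, which is much larger than $h$. Cells inside a ball then cancel, and only cells cut by its boundary contribute to the mean of the statistic. This multiplies the signal by $(h/e)^{d+1}$ and accounts for the form of $\theta_{\rm cov}$.

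### 3.2 Attainment

Define the band of radii

$$\mathcal R(e)=\{e\}\cup\{(1+2^{-l})e:\ l=0,1,\dots,\lceil\log^2n\rceil\}.$$

Take $A=I$ and the union of these bands over powers of two $e\in[n^{-1/d},\bar e/2]$. This grid has $O(\log^3n)$ radii. Reject when, at some admissible radius $e$ of the grid,

$$\frac{T-\hat a}{(ne^d)^\beta e^{-d/2}}>t_n:=\exp\{(\log n)^{3/4}\}. \tag{2}$$

The rule does not use $s$, $L$ or $P$.

**Theorem 2 (Matching test).** *Under Assumption 1, the size of test (2) over $\mathcal P_0$ tends to zero. Its leave-one-out version attains every $\theta<\theta_\beta(s)$, for every $s>0$. If $s\ge d/4$, so does the version that keeps each centre in its ball.*

The proof finds a unit cube carrying a substantial share of the signal and selects a radius suited to the density there. The exponent of the resulting signal-to-noise ratio is concave in the log density. Its minimum therefore occurs at one of two endpoints, which correspond to the checkerboard and the island.

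**Corollary 1 (Exact exponent).** *Under Assumption 1, the ball tests of Definition 1 have separation exponent $\theta_\beta(s)$. It equals the unrestricted exponent if and only if*

$$d/4\le s\le d/(4\beta).$$

*Under support weighting this holds only for $s=d/4$, and the exponent is $1/4$ for all $s\ge d/4$.*

### 3.3 Scope and Limitations

The results identify powers of $n$ and leave factors $n^{o(1)}$ undetermined. The threshold in (2) is chosen for the proof and is conservative.

Theorem 1 does not cover polynomially large grids, distance quantiles tending to one, permutation calibration, or equal-centre weights $\beta=0$. Studentisation uses exact multiplier moments. For $s<d/4$ the lower bound holds for both versions of the statistic, but we prove it sharp only for the leave-one-out version.

The island needs a density that approaches zero. It therefore concerns the simulation designs of Rudkin and Rudkin (2026) and does not conflict with their compact-support theorems. We do not treat serial data or polynomial predictor tails.

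## 4 Discussion

An exponent $\theta$ means that separation $\rho$ requires $\rho^{-1/\theta+o(1)}$ observations. Table 2 evaluates this cost.

**Table 2. Sample-size exponent $1/\theta$ from Corollary 1**

| $d$ | $s$ | Any test | Square-root weights | Support weights |
|---|---|---|---|---|
| 2 | 1 | 3 | 3 | 4 |
| 2 | 2 | 2.5 | 3 | 4 |
| 10 | 1 | 7 | 8.13 | 8.13 |
| 20 | 1 | 12 | 14.84 | 14.84 |
| any | $s\to\infty$ | 2 | 3 | 4 |

The two barriers call for different remedies. For very smooth departures, support weighting nearly squares the required sample size. When $s\ge d/4$, any $\beta\le d/(4s)$ removes the polynomial loss. For rough departures the exponent is the same for all $\beta\in(0,1]$, so changing this power cannot help. The optimal test in Appendix E then uses rare pairs of very close observations, at scales that the coverage rule excludes.

## 5 Conclusion

Under Gaussian predictors, $O(\log^3n)$ radii already give the best exponent available from any $n^{o(1)}$ bounded, coverage-screened scales. With the weights of MBCMI, that exponent never exceeds $1/4$ and is minimax at one smoothness only.

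# Technical Appendix

Appendix A bounds the ball matrices. Appendix B gives a criterion for trivial power. Appendix C proves Propositions 2 and 3, Appendix D proves Theorem 2, and Appendix E proves Proposition 1, Theorem 1 and Corollary 1.

## A Notation and Ball Geometry

Constants $c,C>0$ may change between lines. They depend on fixed parameters and never on $n$, the scale or $m$. Assumption 1 gives

$$0<f(x)\le C\exp(-c\|x\|^2),\qquad |\partial^{\mathbf k}f(x)|\le C_{\mathbf k}(1+\|x\|)^{|\mathbf k|}f(x). \tag{3}$$

Put $\Lambda=\exp\{(\log n)^{2/3}\}$. Write $a\preceq b$ if $a\le\Lambda^Cb$ for large $n$, and $a\approx b$ if also $b\preceq a$. Every fixed power of $\Lambda$ is $o(t_n)$, and $t_n=n^{o(1)}$. An event is *overwhelming* if it fails with probability $O(n^{-p})$ for every $p$.

For a matrix $H$, let $\|H\|_F$ be its Frobenius norm and $H^\circ$ its off-diagonal part. For a scale $(A,e)$, put

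$$N=ne^d,\qquad \nu_i=1+Nf(X_i),\qquad \sigma=N^\beta e^{-d/2}=n^{1/2}N^{\beta-1/2}.$$

Call the scale *regular* if $N\ge1/\Lambda$. The expected number of observations with a neighbour within distance $\kappa(n\Lambda)^{-1/d}$ is $O(n/\Lambda)$. By Markov's inequality, all admissible scales are regular with probability tending to one. Regular scales have $1\preceq N\preceq n$, so

$$\nu_i\preceq N,\qquad N^\beta\preceq\sigma,\qquad n^{\min(\beta,1/2)}\preceq\sigma. \tag{4}$$

We use two standard inequalities. Let $F$ be a function of independent observations, and let $F^{-l}$ not depend on observation $l$. Then, for $p\ge2$,

$$\operatorname{Var}F\le\sum_l\mathbb E(F-F^{-l})^2,\qquad \|F-\mathbb EF\|_p\le C_p\Big(\sum_l\|F-F^{-l}\|_p^2\Big)^{1/2}. \tag{5}$$

The first is the Efron–Stein inequality. The second is Burkholder's inequality for the Doob martingale, whose $l$th increment has $L^p$ norm at most $2\|F-F^{-l}\|_p$. All variables whose moments we take are bounded by a fixed power of $n$. Complements of overwhelming events are therefore negligible in these moments.

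**Lemma 1 (Ball-matrix bounds).** *On an overwhelming event, the following hold for all regular scales and both versions of $B_i$.*

*(a) $N_i+1\approx\nu_i$; $\nu_i\approx\nu_j$ whenever $\|X_i-X_j\|\le2\kappa\bar e$; and $\sum_i\nu_i^{-1}\preceq e^{-d}$.*

*(b) $0\le G_{jl}\preceq\nu_j^{\beta-1}$, $\ \sum_lG_{jl}\preceq\nu_j^\beta$, and $|M_{jl}-G_{jl}|\preceq N^\beta/n$.*

*(c) $\|M\|_F\preceq\sigma$ and $\max_j\sum_lM_{jl}^2\preceq n^{-\beta}\sigma^2$.*

*(d) If the scale is admissible, then $\|M^\circ\|_F\succeq\sigma$.*

*Proof.* (a) The event $\max_i\|X_i\|\le(\log n)^{3/5}$ is overwhelming. By (3), $f$ changes by at most a factor $\Lambda$ over bounded distances in this region.

For a class of VC dimension $D$, the relative deviation inequality states that

$$\Pr\Big\{\sup_S\frac{P(S)-P_n(S)}{\sqrt{P(S)}}>t\Big\}\le4(2n+1)^D\exp(-nt^2/4),$$

and the same holds with $P$ and the empirical law $P_n$ interchanged (Boucheron et al., 2005, Theorem 5.1). Take $nt^2=\log^2n$. On an overwhelming event, every ellipsoid or cube $S$ satisfies

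$$nP(S)/2-\log^2n\le nP_n(S)\le2nP(S)+\log^2n. \tag{6}$$

This proves the first two claims. The sample lies in $\preceq e^{-d}$ cubes of side $e$. By (6), each cube contributes $\preceq1$ to $\sum_i\nu_i^{-1}$.

(b) Ball membership is symmetric, so $j$ belongs to $N_j$ balls. Each of these with nonzero weight has $N_i\approx\nu_j$. The first two bounds follow from

$$G_{jl}=\sum_{i:\,j,l\in B_i}v(N_i),\qquad \sum_lG_{jl}=\sum_{i\in B_j}N_iv(N_i).$$

An entry of $\Pi G\Pi-G$ is the grand mean of $G$ minus two row means. Each is $\preceq N^\beta/n$.

(c) Part (b) gives $\sum_lM_{jl}^2\preceq\nu_j^{2\beta-1}+N^{2\beta}/n$. Since $\nu_j^{2\beta}\preceq N^{2\beta}$, summing and using (a) gives $\|M\|_F^2\preceq\sigma^2$. Dividing the row bound by $\sigma^2=nN^{2\beta-1}$ gives $\preceq\max(1,N^{1-2\beta})/n\preceq n^{-\beta}$.

(d) By (6), all but $\gamma n/2$ observations lie in a fixed ball. Admissibility and (a) then give

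$$\sum_{j\ne l}G_{jl}=\sum_iw_i(1-1/N_i)\succeq nN^\beta.$$

The matrix $G$ has $\preceq nN$ nonzero entries, so Cauchy–Schwarz yields $\|G^\circ\|_F\succeq\sigma$. Also $\|M-G\|_F\preceq N^\beta=\sigma e^{d/2}$. This proves (d) when $e\le\Lambda^{-C_0}$, for a sufficiently large constant $C_0$.

If $e>\Lambda^{-C_0}$, then $N\approx n$ and $\sigma\approx n^\beta$. The set $J=\{j:\|X_j\|\le e/(2\kappa)\}$ has $|J|\approx n$. For $i\in J$ we have $B_i\supset J\setminus\{i\}$. We also have $N_i\le(1-c)n$, because a fixed positive fraction of the sample has norm above $2\kappa\bar e$. The mean of $\mathbf 1_J$ over $B_i$ thus exceeds its global mean by at least

$$\frac{|J|-1}{(1-c)n}-\frac{|J|}n\succeq1.$$

Hence $\mathbf 1_J'M\mathbf 1_J\succeq n^{1+\beta}$. By (b), the diagonal contributes $\preceq n^\beta$. Therefore $\|M^\circ\|_F\ge\mathbf 1_J'M^\circ\mathbf 1_J/n\succeq n^\beta$. ∎

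## B A Criterion for Trivial Power

Let $H$ be symmetric with $H^\circ\neq0$, and let $\varepsilon$ be a vector of independent fair signs. Then

$$\sup_t\Pr\{|\varepsilon'H^\circ\varepsilon-t|\le y\|H^\circ\|_F\}\le Cy^{1/2}+C\left(\frac{\max_j\sum_lH_{jl}^2}{\|H^\circ\|_F^2}\right)^{1/16}. \tag{7}$$

The first term is the Carbery–Wright (2001) bound for a Gaussian polynomial of degree two. The second bounds the Kolmogorov distance between the Gaussian and sign versions (Mossel et al., 2010, Theorem 2.1).

**Lemma 2 (Coupling with the null).** *Let $m$ be a possibly random function, independent of the predictors. Given $m$ and the predictors, let $Y_j\in\{-1,1\}$ be independent with means $m_j=m(X_j)$, and write $\mathbf m=(m_j)_{j\le n}$. Suppose that $\sup|m|\le n^{-\delta}$ for some $\delta>0$ and that $|\int m\,dP|\le n^{-1/2}$. Suppose also that, with probability tending to one, every scale selected by a ball test satisfies*

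$$|\mathbf m'M^\circ\mathbf m|+\|M^\circ\mathbf m\|\le n^{-\delta}\sigma. \tag{8}$$

*Then the test rejects with probability $\alpha_n+o(1)$.*

*Proof.* *Step 1: the observed statistic.* Draw independent fair signs $\varepsilon_j^0$. Independently for each $j$, set $Y_j=\operatorname{sign}(m_j)$ with probability $|m_j|$, and $Y_j=\varepsilon_j^0$ otherwise. Put $\eta=Y-\mathbf m$. Given $m$ and the predictors, the pairs $(\eta_j,\varepsilon_j^0)$ are independent, centred and bounded, with $\mathbb E(\eta_j-\varepsilon_j^0)^2\le4n^{-\delta}$. Since $Y_j^2=1$,

$$T=\operatorname{tr}M+\eta'M^\circ\eta+2\eta'M^\circ\mathbf m+\mathbf m'M^\circ\mathbf m.$$

The variables $\eta_j\eta_l-\varepsilon_j^0\varepsilon_l^0$, $j<l$, are conditionally orthogonal. Replacing $\eta$ by $\varepsilon^0$ in the second term therefore causes an error with conditional second moment at most $Cn^{-\delta}\|M\|_F^2$. The third term has conditional second moment at most $4\|M^\circ\mathbf m\|^2$.

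*Step 2: normalisers and draws.* With probability tending to one, $|\bar Y|\le\Lambda n^{-1/2}$. We have

$$\hat a-\operatorname{tr}M=\bar Y^2\operatorname{tr}M-2\bar Y\sum_jM_{jj}(m_j+\eta_j).$$

Here $\sum_j|M_{jj}|\le\sqrt n\|M\|_F$, and $\sum_jM_{jj}\eta_j$ has conditional variance at most $\|M\|_F^2$. Because $|\hat u_j|=1-Y_j\bar Y$, we also have $\hat b=\sqrt2\|M^\circ\|_F\{1+O(|\bar Y|)\}$.

For draw $r\ge1$, put $\varepsilon_j^r=\xi_j^rY_j$. These are independent fair signs, independent of the data and of $\varepsilon^0$. Moreover $\xi_j^r\hat u_j=\varepsilon_j^r(1-Y_j\bar Y)$. Set $W^r=(\varepsilon^r)'M^\circ\varepsilon^r$. Since $M\mathbf 1=0$, the resampled statistic equals $\hat a+W^r$ up to an error with conditional second moment at most $C\bar Y^2\|M\|_F^2$.

*Step 3: ideal scores.* Obtain $(a_k^0,b_k^0)$ from $(a_k,b_k)$ by replacing $\hat a_k$ with $\operatorname{tr}M_k$ and $\hat b_k$ with $\sqrt2\|M_k^\circ\|_F$. Define

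$$Z_k^r=(\operatorname{tr}M_k+W_k^r-a_k^0)/b_k^0,\qquad r=0,\dots,B.$$

Their joint law does not depend on $m$. Apply Lemma 1, (8), Chebyshev's inequality and a union bound over the $n^{o(1)}$ pairs $(k,r)$. With probability tending to one, $|W_k^r|\le n^{1/8}\sigma_k$ for all pairs, and each actual score is within $n^{-c}\sigma_k/b_k^0$ of $Z_k^r$.

*Step 4: the decision.* The decision is determined by comparisons of an observed score with a constant or with a resampled score. To compare $Z_k^0$ with $Z_l^r$, condition on the predictors and on the score with the smaller value of $\sigma/b^0$. The errors in Step 3 can change the comparison only if the remaining $W$ lies in a fixed interval of length $4n^{-c}\sigma$. By (7) and Lemma 1(c,d), this has probability at most $n^{-c'}$ for some $c'>0$. Comparisons with a constant are treated in the same way.

There are $n^{o(1)}$ comparisons, so the actual and ideal decisions agree with probability tending to one. The same conclusion holds for $m=0$, which proves the lemma. ∎

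## C The Two Examples

### C.1 Proof of Proposition 2

Put $\tau=n^{-1/(1+\beta)}\le n^{-1/2}$. The point $x_n$ exists for large $n$ by continuity. By (3), $\|x_n\|\le C\sqrt{\log n}$ and $f\approx\tau$ on the island. Thus $\int m\,dP\approx n^{-\delta}\tau$ and $\int m^2dP\approx n^{-2\delta}\tau$. This gives the stated separation and the mean condition of Lemma 2.

Let $J$ index the observations in the unit ball around $x_n$. Then $|J|\preceq n\tau$ by (6), and $\nu_j\preceq1+N\tau$ for $j\in J$. Lemma 1(b) and $n\tau^{1+\beta}=1$ give

$$\sum_{j,l\in J}|M_{jl}|\preceq n\tau\{1+(N\tau)^\beta\}+n\tau^2N^\beta\preceq n\tau+N^\beta\preceq\sigma.$$

The last step uses (4) and $n\tau=n^{\beta/(1+\beta)}\le n^{\min(\beta,1/2)}$. Hence both $|\mathbf m'M^\circ\mathbf m|$ and $\mathbf m'M\mathbf m$ are $\preceq n^{-2\delta}\sigma$. Since $M$ is positive semidefinite,

$$\|M^\circ\mathbf m\|\le(\|M\|_F\,\mathbf m'M\mathbf m)^{1/2}+n^{-\delta}\|M\|_F\preceq n^{-\delta}\sigma.$$

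These bounds hold simultaneously for all regular scales. Lemma 2 applies with $\delta/2$. ∎

### C.2 Proof of Proposition 3

Because $s<d/4$, we have $\lambda>\theta_{\rm cov}(s)/s>1/d$. Thus $h/e\le n^{-c}$ for all regular scales. By (6), every cube $I$ contains $\preceq1$ observations.

*Step 1: averaging over the signs.* Let $\omega$ be uniform, and put $\Gamma_{jl}=\sum_I\psi_I(X_j)\psi_I(X_l)$. Then $\sum_l|\Gamma_{jl}|\preceq h^{2s}$, so $\|\Gamma\|_{\rm op}\preceq h^{2s}$. Given the predictors,

$$\mathbb E_\omega\|M^\circ\mathbf m\|^2\le\|\Gamma\|_{\rm op}\|M\|_F^2,\qquad \operatorname{Var}_\omega(\mathbf m'M^\circ\mathbf m)\le2\|\Gamma\|_{\rm op}^2\|M\|_F^2.$$

By Lemma 1(b), the conditional mean $\sum_{j\ne l}M_{jl}\Gamma_{jl}$ of $\mathbf m'M^\circ\mathbf m$ differs by $\preceq h^{2s}N^\beta\preceq h^{2s}\sigma$ from

$$F=\sum_iv(N_i)\sum_{j\ne l\in B_i}\Gamma_{jl}.$$

It suffices to show that $|F|\le n^{-c}\sigma$ for all regular scales, with probability tending to one. Chebyshev's inequality in $\omega$ and a union bound over the selected scales then give (8), and Lemma 2 applies.

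*Step 2: the mean of $F$.* Fix a deterministic regular scale. Let $\mathcal E_i$ be its ellipsoid around $X_i$. Given $X_i$ and the index set $B_i$, the members other than $i$ are iid from $P$ conditioned on $\mathcal E_i$.

A pair involving $i$ has conditional mean zero. Indeed, any cube $I$ containing $X_i$ lies inside $\mathcal E_i$, and $\int\psi_I\,dP=0$. Every other pair has conditional mean

$$P(\mathcal E_i)^{-2}\sum_I\Big(\int_{\mathcal E_i}\psi_I\,dP\Big)^2.$$

Only the $O\{(e/h)^{d-1}\}$ cubes meeting $\partial\mathcal E_i$ contribute, and each squared integral is $O(h^{2s+2d})$. The sum vanishes unless $\|X_i\|\le C$, in which case $P(\mathcal E_i)\ge ce^d$. Using $e\succeq n^{-1/d}$, we obtain

$$0\le\mathbb EF\preceq nN^\beta h^{2s}(h/e)^{d+1}=\sigma\,nh^{2s+d+1}e^{-d/2-1}\preceq\sigma\,n^{3/2+1/d-\lambda(2s+d+1)}.$$

The last exponent is negative precisely when $\lambda>\theta_{\rm cov}(s)/s$.

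*Step 3: deleting observations.* Work on the event of Lemma 1. Every centre whose ellipsoid meets $[0,1]^d$ has $N_i+1\approx N$, and its inner sum in $F$ is $\preceq Nh^{2s}$ in absolute value. Other centres have inner sum zero. These statements remain true after deleting any $\log^2n$ observations.

Deleting one further observation removes its own summand, which is $\preceq h^{2s}N^{\beta-1}$. It also affects $\preceq N$ other summands. In each of these the inner sum changes by $\preceq h^{2s}$, and $|v(k)-v(k-1)|\le Ck^{\beta-3}$. Each such summand therefore changes by $\preceq h^{2s}N^{\beta-2}$. In total,

$$|\text{change in }F|\preceq h^{2s}N^{\beta-1}. \tag{9}$$

By (5), $\|F-\mathbb EF\|_p\preceq\sqrt n\,h^{2s}N^{\beta-1}\preceq h^{2s}\sigma$ for every fixed $p$. Hence $|F-\mathbb EF|\le h^s\sigma$ is overwhelming, with failure bounds uniform over deterministic regular scales.

*Step 4: design-dependent scales.* Choose a deterministic net of $n^{O(1)}$ regular scales with the following property. Every regular $(A,e)$, with ellipsoid $\mathcal E=\{x:\|Ax\|\le e\}$, has a net point $(A',e')$ with $e/e'\in[1/2,2]$ and

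$$(1-n^{-3})\mathcal E'\subset\mathcal E\subset(1+n^{-3})\mathcal E'.$$

Steps 2 and 3 give $|F|\le n^{-c}\sigma$ simultaneously on the net.

For a given net point, call $j$ exceptional if $X_j-X_l$ lies in $(1+n^{-3})\mathcal E'\setminus(1-n^{-3})\mathcal E'$ for some $l<j$. Given the earlier observations, this has probability $O(n^{-2})$. On an overwhelming event, every net point therefore has at most $\log^2n$ exceptional indices.

After those observations are deleted, $\mathcal E$ and $\mathcal E'$ define identical sets $B_i$. By (9), their original values of $F$ differ by $\preceq h^{2s}N^{\beta-1}\preceq h^{2s}\sigma$. This gives the uniform bound required in Step 1. ∎

## D The Matching Test

Here $A=I$. Write $g=m-\mu$ and $\rho=\|g\|_{L^2(P)}$. Let $g_e(x)$ be the $P$-average of $g$ over the ball of radius $e$ around $x$, and put

$$\Delta=\mathbb E\sum_iw_i\,g_e(X_i)^2.$$

### D.1 Fixed-radius concentration

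**Lemma 3.** *Fix a regular radius. There is a deterministic number $\Delta_*$, equal to zero under $H_0$, such that with probability $1-O(1/\Lambda)$,*

$$|T-\hat a-\Delta_*|\preceq\sigma+\sqrt{\sigma\Delta}.$$

*In the leave-one-out version, $\Delta_*\ge2\Delta/3$. In the other version, $\Delta_*\ge\Delta/9-9n\rho^2$.*

*Proof.* Put $u_j=Y_j-\mu$, $S_i=\sum_{j\in B_i}u_j$ and $U_i=\sum_{j\ne l\in B_i}u_ju_l$. Let

$$V=u'G^\circ u=\sum_iv(N_i)U_i,\qquad \Delta_*=\mathbb EV.$$

Condition on $X_i$ and $B_i$, and evaluate $g$ and $g_e$ at $X_i$. In the leave-one-out version, $U_i$ has mean $N_i(N_i-1)g_e^2$. In the other version, for $N_i\ge3$, its mean is

$$(N_i-1)(N_i-2)g_e^2+2(N_i-1)gg_e\ge N_i^2g_e^2/9-9g^2.$$

Since $v\le1$, this proves the claims about $\Delta_*$.

In both versions the conditional mean of $S_i^2$ is at most $C(N_i+N_i^2g_e^2)$. Lemma 1(a) gives $\operatorname{tr}G=\sum_iN_iv(N_i)\preceq N^\beta e^{-d}$. Hence

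$$N^\beta\,\mathbb E(\operatorname{tr}G+u'Gu)\preceq\sigma^2+N^\beta\Delta\preceq\sigma^2+\sigma\Delta. \tag{10}$$

Let $V^{-l}$ be $V$ recomputed without observation $l$. We have $|U_i|\le CN_i(1+|S_i|)$, and deleting $l\in B_i$ changes $U_i$ by $2u_l(S_i-u_l)$. Also $|v(k)-v(k-1)|\le Cv(k)/k$. Therefore

$$|V-V^{-l}|\le CN_lv(N_l)(1+|S_l|)+C\sum_{i\in B_l}v(N_i)(1+|S_i|).$$

Cauchy–Schwarz and Lemma 1(a) yield

$$\sum_l(V-V^{-l})^2\preceq\sum_iN_i^2v(N_i)^2(1+S_i^2)\preceq N^\beta(\operatorname{tr}G+u'Gu).$$

By (5) and (10), $\operatorname{Var}V\preceq\sigma^2+\sigma\Delta$.

It remains to account for centring. With probability $1-O(1/\Lambda)$, we have $\bar u^2\preceq1/n$ and $N^\beta u'Gu\preceq\sigma^2+\sigma\Delta$. Expand

$$T=u'Gu-2\bar u\,\mathbf 1'Gu+\bar u^2\,\mathbf 1'G\mathbf 1.$$

The last term is $\preceq N^\beta$. By Cauchy–Schwarz for $G$, the middle term is $\preceq\sigma+\sqrt{\sigma\Delta}$ in absolute value. Finally, Lemma 1(b) gives

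$$\Big|\hat a-\sum_jG_{jj}u_j^2\Big|\preceq N^\beta+|\bar u|\operatorname{tr}G\preceq\sigma.$$

Thus $|T-\hat a-V|\preceq\sigma+\sqrt{\sigma\Delta}$. Chebyshev's inequality for $V$ completes the proof. ∎

### D.2 What a band of radii retains

Let $\pi_e$ be the uniform probability density on the ball of radius $e$ around zero. Its Fourier transform has zeros. We avoid them by combining radii, as in the classical two-radius theorems (Zalcman, 1972).

**Lemma 4.** *Let $I$ be a unit cube and $I^+$ its unit neighbourhood. Suppose $n^{-C}\le h\le e\le n^{-c}$. Let $|\varphi|\le n^C$ on $\mathbb R^d$, and let $\varphi$ have $s$-Hölder norm $\preceq1$ on $I^+$. Then*

$$\|\varphi\|_{L^2(I)}\preceq h^s+(e/h)^{(d+1)/2}\max_{e'\in\mathcal R(e)}\|\pi_{e'}*\varphi\|_{L^2(I^+)},$$

*where the norms use Lebesgue measure.*

*Proof.* We have $\hat\pi_e(z)=\jmath(e\|z\|)$, where $\jmath(t)=c_dt^{-d/2}J_{d/2}(t)$ is entire and $\jmath(0)=1$. The Bessel asymptotics give

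$$\jmath(t)=c_d't^{-(d+1)/2}\{\cos(t-(d+1)\pi/4)+O(1/t)\},$$

$$|\partial^{\mathbf k}\hat\pi_e(z)|\le C_{\mathbf k}e^{|\mathbf k|}(1+e\|z\|)^{-(d+1)/2}.$$

We claim that, for $\|z\|\le2/h$,

$$\Sigma(z):=\sum_{e'\in\mathcal R(e)}\hat\pi_{e'}(z)^2\ge c(1+e\|z\|)^{-d-1}.$$

Put $t=e\|z\|$. If $t$ exceeds a large constant $t_0$, choose $l\le\log^2n$ with $2^{-l}t\in[1/2,1]$. The phases at radii $e$ and $(1+2^{-l})e$ differ by this amount, so the sum of their squared cosines is bounded below. If $t\le t_0$, some $\jmath\{(1+2^{-l})t\}$ is nonzero, because the zeros of $\jmath$ are isolated and $\jmath(0)=1$. By compactness, finitely many $l$ give a uniform lower bound on $[0,t_0]$. The claim follows.

Take a smooth even $\chi$ equal to one for $\|z\|\le1$ and zero for $\|z\|\ge2$. Define Schwartz functions by

$$\hat\zeta(z)=\chi(hz),\qquad \hat\zeta_{e'}(z)=\chi(hz)\hat\pi_{e'}(z)/\Sigma(z).$$

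Then

$$\zeta*\varphi=\sum_{e'\in\mathcal R(e)}\zeta_{e'}*\pi_{e'}*\varphi. \tag{11}$$

The bounds above and $h\le e$ give $|\partial^{\mathbf k}\hat\zeta_{e'}|\preceq e^{|\mathbf k|}(e/h)^{(d+1)/2}$. Integration by parts yields, for every fixed $p$,

$$|\zeta_{e'}(x)|\preceq h^{-d}(e/h)^{(d+1)/2}(e/\|x\|)^p.$$

Thus $\int_{\|x\|\ge1}|\zeta_{e'}|$ is smaller than every power of $1/n$.

The kernel $\zeta$ has integral one, vanishing moments of all positive orders, and rapid decay at scale $h$. By Taylor's formula, $|\zeta*\varphi-\varphi|\preceq h^s$ on $I$. On the right of (11), split $\pi_{e'}*\varphi$ into its restrictions to $I^+$ and to the complement. Plancherel's theorem bounds the first contribution by the stated norm. The second is negligible on $I$. Summing the $O(\log^2n)$ terms proves the lemma. ∎

### D.3 Proof of Theorem 2

Under $H_0$, $\Delta=\Delta_*=0$. Lemma 3 and a union bound over $O(\log^3n)$ radii show that the size tends to zero uniformly.

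Fix $\theta<\theta_\beta(s)$, so that $\theta<1/2$, and take a law in $\mathcal P_s(n^{-\theta})$. All bounds below are uniform over such laws.

*Step 1: locating the signal.* The region $\|x\|>C\sqrt{\log n}$ contributes at most $1/n$ to $\rho^2$. Some unit cube $I$ meeting its complement therefore has $\int_Ig^2dP\succeq\rho^2$. Let $\tau$ be the value of $f$ at its centre. Since $|g|\le2$,

$$n^{-2\theta}\le\rho^2\preceq\tau\le C.$$

By (3), $\varphi=gf/\tau$ meets the conditions of Lemma 4, and $\|\varphi\|_{L^2(I)}^2\succeq\rho^2/\tau$.

*Step 2: choosing a radius.* For a small fixed $\delta>0$, put

$$h=n^{-\delta}(n^{-2\theta}/\tau)^{1/(2s)}.$$

Let $e$ be the smallest power of two not below $\max\{h,(n^{\delta-1}/\tau)^{1/d}\}$. Then $n^{-1/d}\le e\le n^{-c}$ and $h^{2s}\le n^{-2s\delta}\rho^2/\tau$. Lemma 4 supplies $e'\in\mathcal R(e)$ with

$$\|\pi_{e'}*\varphi\|_{L^2(I^+)}^2\succeq(h/e)^{d+1}\rho^2/\tau.$$

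Evaluate $N$, $\sigma$ and $\Delta$ at $e'\in[e,2e]$. We have $N\tau\ge n^\delta$. By Lemma 1(a), all centres in any fixed ball have $N_i\ge N_{\min}$ for large $n$. The radius is therefore admissible with probability tending to one.

On $I^+$ we have $f\approx\tau$ and $|g_{e'}|\approx|\pi_{e'}*\varphi|$. For $X_i\in I^+$, binomial concentration gives $\mathbb E(w_i\mid X_i)\succeq(N\tau)^\beta$. Consequently

$$\Delta\succeq n\rho^2(N\tau)^\beta(h/e)^{d+1},\qquad \frac\Delta\sigma\succeq n^{1-2\theta}\tau^\beta h^{d/2}(h/e)^{d/2+1}. \tag{12}$$

*Step 3: the least favourable density.* Write $\tau=n^{-t}$, so that $t$ is within $o(1)$ of $[0,2\theta]$. Put

$$\lambda_1(t)=\frac{2\theta-t}{2s},\qquad \lambda_2(t)=\frac{1-t}d.$$

Then (12) gives $\Delta/\sigma\ge n^{\Phi(t)-C\delta-o(1)}$, with $C$ depending only on $d$, where

$$\Phi(t)=1-2\theta-\beta t-\frac d2\lambda_1(t)-\Big(\frac d2+1\Big)\{\lambda_1(t)-\lambda_2(t)\}_+.$$

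This function is concave. Its endpoint values are

$$\Phi(0)=\min\Big\{1-\theta\,\frac{4s+d}{2s},\ \ \frac{3d+2}{2d}-\theta\,\frac{2s+d+1}s\Big\},\qquad \Phi(2\theta)=1-(2+2\beta)\theta.$$

Both are positive because $\theta<\theta_\beta(s)$. For small $\delta$ it follows that $\Delta\ge n^c\sigma$. In the leave-one-out version, Lemma 3 gives $T-\hat a\ge\Delta/2>t_n\sigma$ with probability tending to one.

*Step 4: keeping the centre.* Suppose $s\ge d/4$. Then $\theta<2s/(4s+d)\le s/d$. The affine function $\lambda_1-\lambda_2$ is thus negative at both $0$ and $2\theta$. For small $\delta$, the maximum defining $e$ equals $h$, so $e\le2h$.

Now (12) gives $\Delta\succeq n^{1+\beta\delta}\rho^2$, which dominates the term $9n\rho^2$ in Lemma 3. Hence $T-\hat a\ge\Delta/10>t_n\sigma$ with probability tending to one. ∎

## E The Unrestricted Benchmark and the Main Lower Bound

### E.1 Proof of Proposition 1

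Let $\theta>2s/(4s+d)$. Use (1) with $h=n^{-\lambda}$, where $2/(4s+d)<\lambda<\theta/s$, and with outcomes in $\{-1,1\}$. These laws lie in $\mathcal P_s(n^{-\theta})$ for large $n$. Relative to the fair-sign null, the likelihood ratio of their uniform mixture has second moment

$$\mathbb E_{\omega,\omega'}\Big(1+\sum_I\omega_I\omega_I'\int\psi_I^2\,dP\Big)^n\le\exp(Cn^2h^{4s+d})\to1.$$

The total variation distance tends to zero. Every test therefore has average power $\alpha_n+o(1)$.

For the converse, put $h=n^{-2/(4s+d)}$. Cover $\{\|x\|\le\log n\}$ with disjoint cubes of side $h$. Consider the span of the constant function and the polynomials of degree at most $s_0$ restricted to individual cubes. Let $\phi_1,\dots,\phi_D$ be an $L^2(P)$-orthonormal basis of its mean-zero subspace. Then $D\preceq h^{-d}$. Define

$$U=\frac1{n(n-1)}\sum_{j\ne l}Y_jY_l\sum_{r=1}^D\phi_r(X_j)\phi_r(X_l).$$

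Its mean is the squared norm of the projection of $m-\mu$ onto that subspace. This is zero under $H_0$. For $m\in\mathcal H^s$, Taylor approximation shows that it is at least $\|m-\mu\|_{L^2(P)}^2-Ch^{2s}$. Hoeffding's variance formula and $|Y|\le1$ give

$$\operatorname{Var}U\le C(D/n^2+\mathbb EU/n).$$

Since $\sqrt D/n\preceq h^{2s}$, the test that rejects when $U>t_nh^{2s}$ attains every $\theta<2s/(4s+d)$. ∎

### E.2 Proof of Theorem 1 and Corollary 1

Let $\theta>\theta_\beta(s)$. There are three cases.

1. If $\theta>1/(2+2\beta)$, use Proposition 2 with $\delta<\theta-1/(2+2\beta)$. The island belongs to $\mathcal H^s$ for large $n$.
2. If $\theta>2s/(4s+d)$, use the mixture in Appendix E.1.
3. Otherwise $\theta_{\rm cov}(s)<\theta\le2s/(4s+d)$, which forces $s<d/4$. Use Proposition 3 with $\theta_{\rm cov}(s)<s\lambda<\theta$.

In each case the alternatives lie in $\mathcal P_s(n^{-\theta})$ for large $n$, and the smallest power is at most the average power $\alpha_n+o(1)$. This proves Theorem 1.

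Theorems 1 and 2 identify the separation exponent as $\theta_\beta(s)$. Proposition 1 and the two comparisons at the start of Section 3 give the remaining assertions of Corollary 1. ∎
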